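# Optimal information recovery from unknown noise via harmonic measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given copies of a noisy state $\mathcal N(\sigma)$ and black-box access to the channel $\mathcal N$, we want to estimate $\operatorname{tr}(O\sigma)$ to accuracy $\epsilon$. For well-conditioned noise that is known, or known to be Pauli, the cost scales as $\epsilon^{-2}$. We determine the cost when the eigenoperators of the noise are also unknown. If the relevant eigenvalues lie in a set $S$, then $\epsilon^{-2/h+o(1)}$ copies are necessary and sufficient, where $h$ is the probability that planar Brownian motion from the origin reaches the unit circle without meeting $S$. The optimal algorithm simply passes each copy through the noise again and extrapolates. The lower bound holds for a single-qubit observable and for every quantum protocol, including those with entangled probes, joint measurements and $2^{n/3}$ uses of the $n$-qubit channel. For noise of error rate $p<1/2$ on the relevant observables, the exponent is exactly $2(1-p)/(1-2p)$. The $\epsilon^{-2}$ rate fails in every diamond-norm neighbourhood of the identity. As an application, we find the optimal sampling overhead for virtually inverting an unknown stochastic error.

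## I. Introduction

Many quantum experiments aim at an expectation value $\operatorname{tr}(O\sigma)$ but produce only a corrupted state $\mathcal N(\sigma)$. If the noise is known, one solves $\mathcal N^\dagger(Q)=O$ and measures $Q$, which takes $\mathcal O(\|Q\|^2/\epsilon^2)$ copies [2, 3]. Usually the noise is not known, and a full description of it has exponential size.

Chen, Yu, Zhu and Wang [1] showed that a full description is unnecessary for Pauli noise. The eigenoperators of a Pauli channel are known in advance, and the few eigenvalues that affect a local observable can be learnt from classical shadows. They asked whether efficient recovery extends to a wider range of channels, and suggested that ancillas or joint uses of the channel might lower the cost.

One method that needs no eigenbasis is to apply the noise repeatedly and extrapolate back to zero applications [3, 4]. The truncated Neumann series [4] does this at a cost independent of the system size, but with a power of $1/\epsilon$ larger than two. Existing lower bounds for error mitigation [8–10] do not explain this loss, because they apply equally to known noise. It was therefore possible that a better protocol could make unknown noise as cheap to undo as known noise.

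In this work we rule this out and find the exact exponent. It is $2/h$, where $h$ is a harmonic measure determined by the possible eigenvalues (Theorem 2). Extrapolation with suitable weights attains it. No other quantum protocol has a better exponent unless it uses the channel exponentially often. If the possible eigenvalues surround the origin, even constant accuracy has exponential cost, although the same task with known noise takes a constant number of copies.

Section II fixes the setting and Section III gives the algorithm. The main theorem is stated in Section IV and evaluated in Section V. Section VI treats noise specified by its strength, and Section VII gives consequences for error mitigation. Sections VIII and IX discuss earlier work and open questions. Proofs are in the appendices.

## II. Preliminaries

### A. Quantum channels and observables

We work with $n$ qubits and write $d=2^n$. The norm $\|\cdot\|$ is the operator norm, and $\|O\|\le1$ throughout. The adjoint $\mathcal N^\dagger$ of a channel is a contraction in this norm. We write $\mathbb D$ for the open unit disc and $X_1$ for Pauli $X$ on the first qubit. Fix a constant $C\ge2$.

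**Definition 1.** The pair $(\mathcal N,O)$ has *spectrum in* $S\subset\overline{\mathbb D}$ if $O=\sum_jO_j$, where $\mathcal N^\dagger(O_j)=\lambda_jO_j$ with $\lambda_j\in S$, and $\|\sum_jc_jO_j\|\le C$ whenever all $|c_j|\le1$.

The protocol knows $S$, but neither the $O_j$ nor the $\lambda_j$. Definition 1 is the setting of Ref. [1] with knowledge of the eigenbasis removed. There the $O_j$ are the Pauli terms of $O$, and $C$ bounds the sum of their norms. In general $Q=\sum_jO_j/\lambda_j$ solves $\mathcal N^\dagger(Q)=O$. So if $S$ stays away from zero and the noise is known, $\mathcal O(\epsilon^{-2})$ copies suffice.

### B. Harmonic measure

Run a planar Brownian motion from $0$ until it reaches the unit circle. For a compact set $S\subset\overline{\mathbb D}\setminus\{0\}$, let $h(S)$ be the probability that this path avoids $S$.

We call $S$ *admissible* if it is symmetric under complex conjugation and the first visit to $S\cup\partial\mathbb D$ almost surely does not lie in $S\cap\partial\mathbb D$. The second condition holds, for example, if $S$ meets the circle in finitely many points, or if the rest of $S$ shields its part on the circle.

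We use standard facts about Brownian motion [19] and two analytic tools. The first is a form of the two-constants theorem. For a polynomial $g=\sum_kg_kz^k$ and $u=h(S)$,
$$|g(0)|\le\Big(\max_S|g|\Big)^{1-u}\Big(\frac1u\sum_k|g_k|^2\Big)^{u/2},\tag{1}$$
where the last factor is $1$ if $u=0$. To see this, average the subharmonic function $\log|g|$ over the first visit to $S\cup\partial\mathbb D$. On the event that $S$ is avoided, apply Jensen's inequality and use that the exit point from $\mathbb D$ is uniform on the circle.

The second tool is the Ohsawa–Takegoshi theorem for a point [18]. If $\Omega$ is a disc centred at $0$ and $\varphi$ is bounded and subharmonic on $\Omega$, then some holomorphic $f$ on $\Omega$ satisfies
$$f(0)=1,\qquad\int_\Omega|f|^2e^{-\varphi}\le A_\Omega\,e^{-\varphi(0)},\tag{2}$$
where $A_\Omega$ depends only on $\Omega$.

## III. Algorithm for information recovery

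An *$(N,T)$-protocol* knows $O$, receives $N$ copies of $\mathcal N(\sigma)$, and may apply $\mathcal N$ at most $T$ times to $n$-qubit registers of its choice. Between these queries it may perform arbitrary noiseless operations on the copies and on any number of ancillas. It has *accuracy* $\epsilon$ on a class of channels if, for every channel in the class and every $\sigma$, its output is within $\epsilon$ of $\operatorname{tr}(O\sigma)$ with probability at least $2/3$.

A *single-copy* protocol handles the copies one at a time and keeps only classical data between them. Our algorithm is of this kind and needs no ancillas.

> **Algorithm 1** (Recovery by repeating the noise).
>
> *Input:* a real polynomial $g(z)=1-\sum_{k=1}^Jc_kz^k$, with $\gamma=\sum_k|c_k|$.
>
> 1. Draw $k$ with probability $|c_k|/\gamma$.
> 2. Apply $\mathcal N$ a further $k-1$ times to a fresh copy of $\mathcal N(\sigma)$.
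> 3. Measure $O$ and multiply the outcome by $\gamma\operatorname{sgn}(c_k)$.
> 4. Repeat $N=\lceil12\gamma^2/\epsilon^2\rceil$ times and output the average.

The output has mean $\operatorname{tr}(O\sigma)-\operatorname{tr}[\sigma\,g(\mathcal N^\dagger)(O)]$. By Chebyshev's inequality, the algorithm has accuracy $\epsilon$ whenever
$$\|g(\mathcal N^\dagger)(O)\|\le\epsilon/2.\tag{3}$$
It makes $T\le JN$ queries. We therefore need a polynomial that is small on $S$ and has small coefficients.

**Lemma 1.** *Let $S$ be admissible and $0<h'<h(S)$. There are constants $r,A>0$ such that, for every $t\ge1$, some real polynomial $g$ of degree $\mathcal O(t)$ has $g(0)=1$, has $\gamma\le Ae^{(1-h')t}$, and satisfies $|g|\le Ae^{-h't}$ within distance $r$ of $S$.*

The proof is in Appendix A.

## IV. Analysis of sample complexity

**Theorem 2.** *Let $S$ be admissible, $h=h(S)$ and $\nu>0$. Consider the channels for which $(\mathcal N,O)$ has spectrum in $S$.*

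*(a) If $h>0$, Algorithm 1 reaches accuracy $\epsilon$ with $N,T=\mathcal O(\epsilon^{-2/h-\nu})$, for every $n$ and every $O$.*

*(b) If $0<h<1$, there is a constant $c$ such that the following holds for all small $\epsilon$ and all $n\ge c\log(1/\epsilon)$. Every protocol with accuracy $\epsilon$ for $O=X_1$ and $T\le2^{n/3}$ needs*
$$N\ge\epsilon^{-2/h+\nu}.$$

*(c) If the interior of $S$ contains a Jordan curve surrounding $0$, there is an $\epsilon_0>0$ such that, for all large $n$, no protocol with $N,T\le2^{n/5}$ has accuracy $\epsilon_0$ for $O=X_1$.*

*All constants depend only on $S$, $C$ and $\nu$.*

Some limit on $T$ is necessary in (b), since process tomography eventually makes the noise known. Below that limit, extra calibration does not improve the exponent at all.

The lower bounds are the main contribution, and are proved in Appendices B and C. The hard channel dephases a small subspace hidden by random Clifford circuits. With small probability it instead measures a coherence in that subspace and writes the result on the first qubit. To recover $\operatorname{tr}(X_1\sigma)$, a protocol must find the value that this coherence had *before* the noise acted. The proof has three steps.

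1. We choose the coherence so that it has size about $\delta^h$ initially, but total size only $\delta$ at all later times.
2. We show that any protocol is close to one that cannot touch the hidden systems and can only choose, in superposition, which of them to send through the channel.
3. We add to each hidden state a fictitious component of amplitude $\delta$ that cancels the later signal exactly. The modified states cannot be distinguished with any number of queries. The true states therefore require about $\delta^{-2}$ copies.

Taking $\delta^h\approx\epsilon$ gives the exponent $2/h$.

## V. Explicit exponents

The table evaluates Theorem 2 for $0<\lambda,\eta<1$ and $0<p<1/2$, with $\theta=2\arcsin(\eta/2)$.

| Eigenvalue set $S$ | Exponent of $1/\epsilon$ |
|---|---|
| $[\lambda,1]$ | $\pi/(2\arctan\sqrt\lambda)$ |
| $[-1,-\lambda]\cup[\lambda,1]$ | $\pi/(2\arctan\lambda)$ |
| $\lvert z-(1-p)\rvert\le p$ | $2(1-p)/(1-2p)$ |
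| $\lvert z-1\rvert\le\eta,\ \lvert z\rvert\le1$ | $2(\pi-\theta)/(\pi-3\theta)$ |
| $\lambda\le\lvert z\rvert\le1$ | cost exponential in $n$ |

For the first row, put $k(z)=4z/(1+z)^2$. The map $\sqrt{k(\lambda)-k(z)}$ sends the slit disc to the right half-plane. The origin goes to $2\sqrt\lambda/(1+\lambda)$, and the slit goes to an imaginary segment of half-length $(1-\lambda)/(1+\lambda)$. Hence $h=\frac4\pi\arctan\sqrt\lambda$. The second row follows by squaring $z$.

For the third row, the harmonic function $\operatorname{Re}\frac{1+z}{1-z}$ equals $0$ on the outer circle, $(1-p)/p$ on the inner circle and $1$ at the origin. For the fourth, the angle subtended by the points $e^{\pm i\theta}$ equals $\theta$ on the outer arc, $(\pi+\theta)/2$ on the inner arc and $2\theta$ at the origin.

The second row is the eigenvalue condition used in Ref. [1]. At $\lambda=1/\sqrt3$, for example, losing knowledge of the eigenbasis raises the cost from $\epsilon^{-2}$ to $\epsilon^{-3+o(1)}$.

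## VI. Extensions in channel types

Noise is often specified by its strength, and it need not be diagonalisable.

**Definition 2.** A channel has *error rate at most $p$ on $O$* if $O$ belongs to some real space $\mathcal A$ of Hermitian operators that is invariant under $\mathcal N^\dagger$ and satisfies
$$\|\mathcal N^\dagger(A)-(1-p)A\|\le p\|A\|\quad\text{for all }A\in\mathcal A.$$

The space $\mathcal A$ is unknown to the protocol. The definition covers every channel $(1-p)\,\mathrm{id}+p\,\mathcal E$ with $\mathcal E$ an arbitrary channel. It also covers independent errors of probability $q$ on all qubits when $O$ is supported on $k$ of them, with $p=1-(1-q)^k$.

For $p<1/2$, known noise can be undone with $\|Q\|\le1/(1-2p)$. At $p=1/2$ the information can be destroyed.

**Theorem 3.** *Fix $0<p<1/2$, and write $a=2(1-p)/(1-2p)$ and $\ell=\log(1/\epsilon)$.*

*(a) On channels of error rate at most $p$ on $O$, Algorithm 1 reaches accuracy $\epsilon$ with $N=\mathcal O\big((\sqrt\ell/\epsilon)^a\big)$ and $T=\mathcal O(N\ell^2)$.*

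*(b) For a constant $c$, all small $\epsilon$ and all $n\ge c\ell$, every protocol with accuracy $\epsilon$ on this class, for $O=X_1$ and with $T\le2^{n/3}$, needs $N=\Omega\big((\epsilon\ell)^{-a}\big)$. This remains true if $\mathcal N$ is also promised to be unital and to satisfy $\|\mathcal N-\mathrm{id}\|_\diamond\le8p$.*

*(c) For single-copy protocols, the bound on $N$ in (b) also holds on the class of channels $(1-p)\,\mathrm{id}+p\,\mathcal E$.*

The weights in (a) are explicit. They are $c_k=-(1+1/t)^{-k}L_k^{(-1)}(t)$ for a suitable $t=\Theta(\ell)$, where $L_k^{(-1)}$ is a Laguerre polynomial.

**Corollary 4.** *Fix $0<\eta<1$ and consider all channels with $\|\mathcal N-\mathrm{id}\|_\diamond\le\eta$. In the regime of Theorem 3(b), the optimal exponent of $1/\epsilon$ over all protocols lies between $2+\eta/4$ and $2(\pi-\theta)/(\pi-3\theta)$, where $\theta=2\arcsin(\eta/2)$. For weak noise it is $2+\Theta(\eta)$.*

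Thus no fixed bound on the noise strength, however small, restores the $\epsilon^{-2}$ rate. Both results are proved in Appendix D.

## VII. Application in error mitigation

A virtual comb [7] is an affine combination of quantum circuits with slots for an unknown channel. It is the black-box analogue of probabilistic error cancellation, and its sampling overhead is the sum of the absolute values of its coefficients. It inverts $\mathcal N$ to error $\epsilon$ if the resulting map, applied after $\mathcal N$, is within $\epsilon$ of the identity in diamond norm.

**Corollary 5.** *Fix $0<p<1/2$, let $\epsilon$ be small and let $n\ge c\log(1/\epsilon)$. Among virtual combs with at most $2^{n/4}$ slots that invert every channel $(1-p)\,\mathrm{id}+p\,\mathcal E$ to error $\epsilon$, the least sampling overhead is $\epsilon^{-p/(1-2p)}$, up to powers of $\log(1/\epsilon)$.*

For a known channel of this form, overhead $1/(1-2p)$ gives an exact inverse.

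Algorithm 1 feeds the noisy state back into the channel, whereas the method of Ref. [1] calibrates the channel first. Outside structured classes, calibrating first does not work.

**Proposition 6.** *Let $0<p<1/2$ and $N,T\ge1$. Suppose a protocol makes all its queries before it receives any copy, and $800NT\le2^{n/2}$. Then it does not have accuracy $p/4$ for $O=X_1$ on the channels $(1-p)\,\mathrm{id}+p\,\mathcal E$, even if it stores its calibration data in quantum memory.*

Ignoring the noise altogether gives bias at most $2p$, so such a protocol gains at most a constant factor in the worst case. Appendix E proves both statements.

## VIII. Comparison with prior work

*Information recovery and extrapolation.* Ref. [1] treats Pauli and weight contracting channels. In both cases a small invariant space of observables is known beforehand. Algorithm 1 has the same form as earlier extrapolation methods [3–6], and Ref. [5] already adapts its weights to the noise strength. What is new here is the optimal exponent and the converse against all protocols. For comparison, the Neumann polynomial $(1-z)^J$ of Ref. [4] gives exponent $2+2\ln2/\ln(1/2p)$ under Definition 2. At $p=0.05$ this is $2.60$, while the optimum is $2.11$.

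*Lower bounds for mitigation and reversal.* Refs. [8–10] bound the cost of mitigation through the loss of distinguishability under noise. Our hard instances are easy when the noise is known, so our bounds isolate the cost of not knowing it. Zhu, Mo, Chen and Wang [7] excluded exact universal inversion by a virtual comb with finitely many slots, and Corollary 5 gives the overhead of approximate inversion. Li and Cheng [11, 12] found tight, dimension-dependent query costs for Petz recovery and for optimal decoding of unknown noise. We study a single expectation value under a promise that permits dimension-independent cost.

*Mitigation without a noise model.* Xie et al. [13] obtain the $\epsilon^{-2}$ rate for unknown Pauli errors by sampling them, and handle other errors by twirling. Twirling requires an operation before the noise acts, which is unavailable in information recovery. Our bounds measure the cost of that restriction.

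*Techniques.* The use of convex duality and analytic continuation follows work on population recovery [14], where a closely related extremal problem for tangent discs appears. Hiding a system with a random Clifford circuit comes from quantum authentication [15]. Our analysis purifies the key, in the spirit of compressed oracles [16], and uses a hybrid argument [17].

## IX. Concluding remarks

The cost of recovering an expectation value from unknown noise is governed by a harmonic measure of its possible eigenvalues. In the worst case, repeating the noise and extrapolating attains the optimal exponent among all quantum protocols.

The hard channels are nonlocal, so our bounds do not restrict methods that exploit locality. Three questions remain open. We have not determined the constant in the exponent $2+\Theta(\eta)$ of Corollary 4. We do not know whether quantum memory across copies helps for the smaller class in Theorem 3(c). Finally, the number of queries at which the $\epsilon^{-2}$ rate returns is exponential in $n$, but its precise growth is unknown.

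## Appendix A: Proof of Lemma 1 and Theorem 2(a)

Let $U$ be the open $2r$-neighbourhood of $S$, and let $\Omega=\{|z|<1+3r\}$. Let $\varphi(z)$ be the probability that Brownian motion from $z$ leaves $\Omega$ without entering $U$. Hitting probabilities of open sets are superharmonic, so $\varphi$ is subharmonic on $\Omega$. It takes values in $[0,1]$ and vanishes on $U$.

The exit time from $\Omega$ converges almost surely to that from $\mathbb D$ as $r\to0$. Since $S$ is compact, $\varphi(0)\to h(S)$. Fix $r$ with $\varphi(0)\ge h'$.

Apply Eq. (2) with weight $2t\varphi$. The mean value inequality for $|f|^2$ on discs of radius $r$ gives a constant $A_1$, independent of $t$, with
$$|f|\le A_1e^{-h't}\ \text{ within distance } r \text{ of } S,\qquad |f|\le A_1e^{(1-h')t}\ \text{ on } |z|\le1+2r.$$
Replacing $f(z)$ by $(f(z)+\overline{f(\bar z)})/2$ makes its Taylor coefficients real and preserves both bounds.

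Cauchy's estimate gives $|f_k|\le A_1e^{(1-h')t}(1+2r)^{-k}$. Hence the absolute values of the coefficients sum to $\mathcal O(e^{(1-h')t})$. Truncating at a suitable degree $\mathcal O(t)$ changes $f$ by at most $e^{-t}$ on $|z|\le1+r$. The truncation is the polynomial required by Lemma 1.

By Definition 1, $\|g(\mathcal N^\dagger)(O)\|\le C\max_S|g|$. Choosing $e^{h't}=2AC/\epsilon$ ensures Eq. (3) and gives $\gamma=\mathcal O(\epsilon^{1-1/h'})$. Thus $N=\mathcal O(\epsilon^{-2/h'})$ and $T=\mathcal O(N\log(1/\epsilon))$. Taking $h'$ close to $h$ proves Theorem 2(a). ∎

## Appendix B: A family of hard channels

Fix $0<\zeta\le1/2$ and a compact set $Y\subset\{0<|y|\le1-\zeta\}$ with $u=h(Y)<1$.

### 1. A signal that fades after one step

**Lemma S1.** *Let $0<\delta<1$ and $(\delta/2)^{1-u}\le1/2$. For some $\kappa=\mathcal O(\zeta^{-1}\log\frac1{\zeta\delta})$, there are points $y_1,\dots,y_{\kappa-1}\in Y$, possibly repeated, and nonzero complex weights $\mu_j$ with $\sum_j|\mu_j|=1$, whose moments $m_k=\sum_j\mu_jy_j^k$ satisfy*
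$$m_0\ge\delta^u/4,\qquad\sum_{k\ge1}|m_k|^2\le\delta^2 .$$

**Proof.** Put $\delta_1=\delta/2$ and $b=\delta_1^u/2$, so that $b\ge\delta_1$. Choose the least $J$ with $\sum_{k>J}(1-\zeta)^{2k}\le\delta_1^2$. Consider two convex subsets of $\mathbb C^{J+1}$:
$$\operatorname{conv}\{e^{i\phi}(1,y,\dots,y^J):y\in Y,\ \phi\in\mathbb R\},\qquad\Big\{m:\operatorname{Re}m_0\ge b,\ \sum_{k=1}^J|m_k|^2\le\delta_1^2\Big\}.$$
The first is compact and the second is closed.

Suppose they are disjoint. Then some functional $\operatorname{Re}\sum_kg_km_k$ has a maximum on the first set strictly below its infimum on the second. That infimum is finite, so $g_0$ is real and nonnegative. Writing $g(y)=\sum_kg_ky^k$, we get
$$\max_Y|g|<g_0b-\delta_1\Big(\sum_{k\ge1}|g_k|^2\Big)^{1/2}.$$
Hence $g_0>0$, and we normalise to $g_0=1$. Then $\max_Y|g|<b$ and $\sum_k|g_k|^2\le2b^2/\delta_1^2$. Eq. (1) gives
$$1\le b\,\delta_1^{-u}(2/u)^{u/2}\le\tfrac12e^{1/e}<1,$$
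a contradiction.

So the sets meet. By Carathéodory's theorem, a common point is a convex combination of at most $2J+3$ generators, which defines the $y_j$ and $\mu_j$. Multiply all weights by one phase to make $m_0$ positive. Then $m_0\ge b\ge\delta^u/4$. The moments beyond $J$ add at most $\delta_1^2$ to the sum of squares. ∎

### 2. Channels and states

On the *hidden space* $\mathsf H=\operatorname{span}\{|0\rangle,\dots,|\kappa-1\rangle\}$ define
$$K=\operatorname{diag}(1,y_1,\dots,y_{\kappa-1}),\qquad\Delta_j=\sqrt{1-|y_j|^2}\,|j\rangle\langle j|\quad(j\ge1),$$
$$|\alpha\rangle=\sum_{j\ge1}\sqrt{|\mu_j|}\,|j\rangle,\qquad|\beta\rangle=\frac12\sum_{j\ge1}\frac{\bar\mu_j}{\sqrt{|\mu_j|}}|j\rangle,\qquad B=|0\rangle\langle\beta|+|\beta\rangle\langle0|.$$
Then $\|\alpha\|=1$, $\|\beta\|=1/2$ and $\langle\beta|K^k|\alpha\rangle=m_k/2$.

Split the $n$ qubits into the first qubit, a label register of dimension $M$, and a register $\mathsf A$ of dimension $D\ge\kappa$. For each label $l$, let $V_l:\mathsf H\to\mathsf A$ consist of the first $\kappa$ columns of an independent, uniformly random Clifford unitary. We call $V=(V_l)_l$ the *key*. For an operator $G$ on $\mathsf H$, write
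$$[G]_l=I_2\otimes|l\rangle\langle l|\otimes V_lGV_l^\dagger,\qquad[G]=\sum_l[G]_l .$$

Let $\mathcal S$ be the dephasing channel with Kraus operators $I-[I]+[K]$ and all the $[\Delta_j]_l$. Let $\mathcal M$ measure $\{(I\pm[B])/2\}$, discard its input and prepare $(I\pm X_1)/d$. Both channels are unital, and
$$\mathcal M(\rho)=\frac{\operatorname{tr}(\rho)I+\operatorname{tr}([B]\rho)X_1}{d}.$$
The hard channel is
$$\mathcal N_V=(1-\zeta)\mathcal S+\zeta\mathcal M.\tag{B1}$$

Let $\psi_\pm$ be the projector onto $(|0\rangle\pm|\alpha\rangle)/\sqrt2$. The hard states are
$$\sigma_\pm=\frac{[\psi_\pm]}{4M}+\frac{I\mp\tau X_1}{2d},\qquad\tau=\frac{\zeta m_0}{2(1-\zeta)}\le\frac12 .$$
They satisfy $\operatorname{tr}(X_1\sigma_\pm)=\mp\tau/2$ and $\operatorname{tr}([B]\sigma_\pm)=\pm m_0/4$. The choice of $\tau$ cancels the two $X_1$ terms in the noisy state, leaving
$$\mathcal N_V(\sigma_\pm)=\frac{1-\zeta}2\cdot\frac{[\chi_\pm]}{2M}+\frac{1+\zeta}2\cdot\frac Id .\tag{B2}$$
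Here $\chi_\pm=|\phi_\pm\rangle\langle\phi_\pm|+\Gamma$, with $|\phi_\pm\rangle=(|0\rangle\pm K|\alpha\rangle)/\sqrt2$. The operator $\Gamma=\sum_j\Delta_j\psi_\pm\Delta_j^\dagger$ does not depend on the sign, because $\Delta_j|0\rangle=0$.

### 3. Removing the key

In the *real experiment*, a distinguisher holds one register $\mathsf A_l$ in the state $V_l\chi_lV_l^\dagger$ for each label. For a known set of at most $N$ labels, $\chi_l=\chi_\pm$ with a common unknown sign. For the other labels, $\chi_l=|0\rangle\langle0|$.

The distinguisher makes $T$ queries. Each is either to $\mathcal S$ or to the instrument whose Kraus operators for outcome $s=\pm$ are
$$\frac{I-[I]}{\sqrt2}\quad\text{and}\quad\big[\,|0\rangle\langle k|\,\Pi_s^{1/2}\big]_l\ \text{ for all }k,l,\qquad\text{where }\Pi_s=\frac{I+sB}2.\tag{B3}$$
This instrument performs the measurement in $\mathcal M$.

The *ideal experiment* has no key. For each label there are two registers $\mathsf R_l$ and $\mathsf H_l$ that the distinguisher cannot access. Initially $\mathsf A_l\mathsf R_l$ is in the state $|\Phi\rangle=D^{-1/2}\sum_x|x,x\rangle$, and $\mathsf H_l$ is in the state $\chi_l$. In every Kraus operator, $[G]_l$ is replaced by $P_l\otimes G_{\mathsf H_l}$, where
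$$P_l=|l\rangle\langle l|\otimes|\Phi\rangle\langle\Phi|_{\mathsf A\mathsf R_l}$$
acts on the query register and $\mathsf R_l$. The $P_l$ are mutually orthogonal projectors, so the new queries are valid operations.

**Lemma S2.** *For either sign, the outputs of the real experiment, averaged over keys, and of the ideal experiment differ by at most $3\kappa T/\sqrt D$ in total variation.*

**Proof.** Purify all states and operations. Regard the real state, which depends on the key, as a vector-valued function in $L^2$ of the key distribution.

Define $\Lambda_l:\mathsf R_l\mathsf H_l\to L^2(V_l)$ by sending $|x,k\rangle$ to the function $\sqrt D\,\langle x|V_l|k\rangle$. These functions are orthonormal, so $\Lambda=\bigotimes_l\Lambda_l$ is an isometry. Moreover,
$$\Lambda_l\big(|\Phi\rangle|\psi\rangle\big)=V_l|\psi\rangle\quad\text{for all }\psi\in\mathsf H.\tag{B4}$$
Thus $\Lambda$ maps the ideal initial state to the real one. It also commutes with the distinguisher's own operations.

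Both types of query have real and ideal Stinespring isometries of the form
$$W=I\otimes|e\rangle+\sum_l|l\rangle\langle l|\otimes V_l\Theta_lV_l^\dagger,\qquad\widehat W=I\otimes|e\rangle+\sum_lP_l\otimes\Theta_l .$$
Here $|e\rangle$ is a fixed unit vector of the environment and outcome registers. The map $\Theta_l$ is a difference of two key-independent isometries on $\mathsf H$, so $\|\Theta_l\|\le2$.

By Eq. (B4), the block of $W\Lambda-\Lambda\widehat W$ with label $l$ is $V_l\Theta_l(V_l^\dagger\Lambda_l-\langle\Phi|)$, tensored with the other $\Lambda_{l'}$. In this expression the output of $\langle\Phi|$ is regarded as a constant function of the key.

To bound this block, take $\xi=\sum_{x,x',k}(\Xi_k)_{xx'}|x\rangle_{\mathsf A}|x'\rangle_{\mathsf R_l}|k\rangle_{\mathsf H_l}$, and let $\Xi_k^0$ be the traceless part of the matrix $\Xi_k$. Since $V_l^\dagger V_l=I$,
$$(V_l^\dagger\Lambda_l-\langle\Phi|)\,\xi=\sqrt D\sum_kV_l^\dagger\,\Xi_k^0\,V_l|k\rangle .$$
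The Clifford group is a unitary 2-design, so it acts irreducibly on traceless matrices by conjugation. Schur orthogonality gives
$$\mathbb E\,|\langle j|V_l^\dagger\Xi_k^0V_l|k\rangle|^2\le\frac{\|\Xi_k\|_{\mathrm{HS}}^2}{D^2-1}.$$
Applying Cauchy–Schwarz to the sum over $k$ and then summing over $j$, we obtain
$$\big\|(V_l^\dagger\Lambda_l-\langle\Phi|)\xi\big\|^2\le\frac{D\kappa^2}{D^2-1}\|\xi\|^2\le\frac{2\kappa^2}D\|\xi\|^2 .$$
Hence $\|W\Lambda-\Lambda\widehat W\|\le3\kappa/\sqrt D$. This operator norm bound also holds in the presence of other registers. Summing it over the $T$ queries proves the lemma. ∎

### 4. Cancelling the signal

**Lemma S3.** *In the ideal experiment, the outputs for the two signs differ by at most $\delta\sqrt{2N}$ in total variation, whatever the number of queries.*

**Proof.** Enlarge each $\mathsf H_l$ to $\mathsf H\oplus\ell^2$, where $\ell^2$ has basis $e_0,e_1,\dots$. Let $\Sigma e_k=e_{k+1}$, and put
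$$\widetilde K=K\oplus\Sigma,\qquad\widetilde\beta=\beta\oplus\Big(-\frac1{2\delta}\sum_{k\ge0}\overline{m_{k+1}}\,e_k\Big),\qquad v=K\alpha\oplus\delta e_0 .$$
The shift $\Sigma$ is an isometry, and $\|\widetilde\beta\|\le1$ by Lemma S1. So using $\widetilde K$ and $\widetilde\beta$, and extending each $\Delta_j$ by zero, gives valid queries.

The hidden part of Eq. (B3) now acts as $G\mapsto\operatorname{tr}(\widetilde\Pi_sG)\,|0\rangle\langle0|$. On states supported in the original spaces, both enlarged queries therefore agree with the original ones.

By construction, for every $k\ge0$,
$$\langle0|\widetilde K^kv\rangle=0,\qquad\langle\widetilde\beta|\widetilde K^kv\rangle=\tfrac12m_{k+1}-\tfrac12m_{k+1}=0 .\tag{B5}$$

Define $\widetilde\chi_\pm$ by replacing $K\alpha$ with $v$ in $\phi_\pm$, keeping $\Gamma$, and normalising. The states $\chi_\pm$ and $\widetilde\chi_\pm$ have purifications with overlap $(1+\delta^2/2)^{-1/2}$. Making this replacement on at most $N$ labels changes the initial state by at most
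$$\sqrt{1-(1+\delta^2/2)^{-N}}\le\delta\sqrt{N/2}$$
in trace distance, for each sign.

It remains to show that $\widetilde\chi_+$ and $\widetilde\chi_-$ give identical outputs. Change the sign on one label $l$ at a time. The difference $\widetilde\chi_+-\widetilde\chi_-$ is proportional to $|v\rangle\langle0|$ plus its adjoint.

Let $\mathcal Z$ be the span of the operators $Z\otimes|\widetilde K^kv\rangle\langle0|_{\mathsf H_l}$, with $k\ge0$ and $Z$ any trace-class operator on the other registers. Every step of the experiment preserves $\mathcal Z$:

- Operations and Kraus operators that do not act on $\mathsf H_l$ only change $Z$.
- The first Kraus operator of $\mathcal S$ is a sum of terms acting on $\mathsf H_l$ as $I$ or $\widetilde K$. It preserves $\mathcal Z$ because $\langle0|\widetilde K^\dagger=\langle0|$.
- The Kraus operators $P_l\otimes\Delta_j$ give zero, because $\langle0|\Delta_j^\dagger=0$.
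- For each outcome, the measurement branch on label $l$ gives zero, by Eq. (B5).

By Eq. (B5) again, every element of $\mathcal Z$ has zero partial trace over $\mathsf H_l$. So the sign has no effect on the output. ∎

### 5. The lower bound

**Proposition S4.** *Let $N\ge4^{1/(1-u)}$ and $T\ge1$. Take $\delta=1/(15\sqrt N)$ in Lemma S1, and let $M$ be the power of two in $[5N^2,10N^2)$. If $400\kappa NT\le2^{n/2}$, then no $(N,T)$-protocol has accuracy*
$$\epsilon<\zeta N^{-u/2}/240$$
*for $O=X_1$ on all the channels $\mathcal N_V$.*

**Proof.** The hypotheses give $\sqrt D\ge80\kappa T$ for $D=2^n/(2M)$. They also give $\tau/2\ge\zeta m_0/4>\epsilon$. An accurate protocol would thus identify the sign of $\sigma_\pm$ with probability at least $2/3$ for every key. Its two output distributions, averaged over keys, would be at distance at least $1/3$.

By Eq. (B2), each copy is either maximally mixed or an encoding of $\chi_\pm$ under a uniformly random label. These choices are independent of the sign and the key. Two labels coincide with probability at most $N^2/(2M)\le1/10$.

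Condition on these choices, with distinct labels, and on which term of Eq. (B1) acts in each query. The protocol is then a distinguisher in the real experiment. Lemmas S2 and S3 bound the total distance by
$$\frac1{10}+2\cdot\frac3{80}+\frac{\sqrt2}{15}<0.28<\frac13,\tag{B6}$$
a contradiction. ∎

## Appendix C: Optimality of sample complexity

We now prove Theorem 2(b) and (c). In both cases $S$ contains a point $\lambda_0\in\mathbb D$. For $\zeta\le\min\{1/2,\,1-|\lambda_0|\}$, put
$$S_\zeta=\{z\in S:|z|\le(1-\zeta)^2,\ |z-\lambda_0|\ge\zeta,\ |z-\bar\lambda_0|\ge\zeta\},\qquad Y=\frac{S_\zeta}{1-\zeta}.$$

**The hard channels satisfy the promise.** Let $F=|0\rangle\langle1|$ on the first qubit, and let $y_0=\lambda_0/(1-\zeta)$. Let $\mathcal F$ be the single-qubit dephasing and phase rotation with $\mathcal F^\dagger(F)=y_0F$. We use the channels $\mathcal N=\mathcal F\circ\mathcal N_V$. Since $\mathcal F$ is known, a protocol for these channels gives one for the $\mathcal N_V$, and Proposition S4 applies.

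Write $z_j=(1-\zeta)y_j\in S_\zeta$ and $B_j=\bar\beta_j[\,|0\rangle\langle j|\,]$. Then
$$\mathcal N^\dagger(B_j)=z_jB_j,\qquad\mathcal N^\dagger(F)=\lambda_0F+\frac{\zeta y_0}2\sum_j(B_j+B_j^\dagger).$$
It follows that $F+E$ is an eigenoperator with eigenvalue $\lambda_0$, where
$$E=\frac{\zeta y_0}2\sum_j\Big(\frac{B_j}{\lambda_0-z_j}+\frac{B_j^\dagger}{\lambda_0-\bar z_j}\Big).$$
Every coefficient in $E$ has modulus at most $1/2$.

Decompose $X_1$ into $F+E$, its adjoint, and the components of $-(E+E^\dagger)$ along the $B_j$ and $B_j^\dagger$. These are eigenoperators with eigenvalues in $S$. A combination of them with coefficients of modulus at most one has the form
$$cF+c'F^\dagger+\sum_j(a_jB_j+a_j'B_j^\dagger),\qquad|c|,|c'|\le1,\quad|a_j|,|a_j'|\le2 .$$
For $w,w'\perp|0\rangle$, the operator $|0\rangle\langle w|+|w'\rangle\langle0|$ has norm $\max\{\|w\|,\|w'\|\}$. So the combination has norm at most $1+2\|\beta\|=2\le C$, and $(\mathcal N,X_1)$ has spectrum in $S$.

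**Proof of (b).** Brownian motion almost surely misses any given point. By admissibility, with probability $1-h$ it therefore visits $S\setminus\{\lambda_0,\bar\lambda_0\}$ strictly before the unit circle. For all small $\zeta$, such a path visits $S_\zeta$ before the circle of radius $1-\zeta$. Brownian scaling and Fatou's lemma give $\limsup_{\zeta\to0}h(Y)\le h$.

We may assume $\nu<1$. Fix $\zeta$ so that $u=h(Y)$ satisfies $u<1$ and $u(2/h-\nu)<2$. Take $N=\lceil\epsilon^{-2/h+\nu}\rceil$ and $T=\lfloor2^{n/3}\rfloor$. For small $\epsilon$ we have $\epsilon<\zeta N^{-u/2}/240$ and $\kappa=\mathcal O(\log N)$. The remaining hypothesis of Proposition S4 holds once $n\ge c\log(1/\epsilon)$. ∎

**Proof of (c).** Choose $\lambda_0$ in the interior of $S$, off the Jordan curve and its mirror image. For small $\zeta$ the curve lies in $S_\zeta$, so $u=0$. Apply Proposition S4 with $N=T=\lfloor2^{n/5}\rfloor$, $\kappa=\mathcal O(n)$ and $\epsilon_0=\zeta/250$. ∎

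## Appendix D: Extension to other channels

**Proof of Theorem 3(a).** For $t\ge1$, put $R=1+1/t$ and
$$G(z)=\exp\Big(-\frac{tz}{R-z}\Big)=\sum_{k\ge0}L_k^{(-1)}(t)\,(z/R)^k .$$
On the open disc with centre $R-r$ and radius $r$, we have $\operatorname{Re}\frac1{R-z}>\frac1{2r}$, so $|G|\le e^{t-tR/(2r)}$. Let $b_k$ be the Taylor coefficients of $G$ at that centre. For $1/t<r\le R$, Parseval's identity and Cauchy–Schwarz give
$$\sum_k|b_k|(r-1/t)^k\le\sqrt{t+1}\;e^{t-tR/(2r)}.$$

Taking $r=R$ shows that the coefficients $G_k$ at the origin satisfy $\sum_k|G_k|\le\sqrt{t+1}\,e^{t/2}$. Taking $r=p+1/t$ puts the centre at $1-p$. Definition 2 gives $\|(\mathcal N^\dagger-(1-p))^k(O)\|\le p^k$, and therefore
$$\|G(\mathcal N^\dagger)(O)\|\le\sqrt{t+1}\;e^{1/(2p^2)}\,e^{-t(1-2p)/(2p)}.\tag{D1}$$

Choose $t$ so that $e^{t(1-2p)/(2p)}$ is a sufficiently large constant times $\sqrt\ell/\epsilon$. Then $t=\Theta(\ell)$, and Eq. (D1) is at most $\epsilon/4$.

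Since $|G_k|\le e^{t/2}R^{-k}$, truncating at a suitable degree $J=\mathcal O(\ell^2)$ removes coefficients of total modulus at most $\epsilon/4$. As $\mathcal N^\dagger$ is a contraction, the truncation $g$ satisfies Eq. (3). Finally,
$$N=\mathcal O(te^t/\epsilon^2)=\mathcal O\big((\sqrt\ell/\epsilon)^a\big).\qquad∎$$

**Proof of Theorem 3(b).** Take $\zeta=1/\ell$ and $p'=(p-\zeta)/(1-\zeta)$. Let $Y$ be the closed disc with diameter $[1-2p',1-\zeta]$, and use the channels $\mathcal N_V$.

First we check the promise. Let $\mathcal A$ consist of the operators $cX_1+[\,|0\rangle\langle w|+|w\rangle\langle0|\,]$ with $c\in\mathbb R$ and $w\perp|0\rangle$. Such an operator has norm $|c|+\|w\|$, and $\mathcal N_V^\dagger$ acts by
$$(c,w)\mapsto\big((1-\zeta)c,\ (1-\zeta)K^\dagger w+\zeta c\beta\big).$$
Each $(1-\zeta)y_j$ lies within $p$ of $1-p$. Hence, for $A\in\mathcal A$,
$$\|\mathcal N_V^\dagger(A)-(1-p)A\|\le(p-\zeta)|c|+p\|w\|+\zeta|c|/2\le p\|A\|.$$
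Also $\|\mathcal S-\mathrm{id}\|_\diamond\le2\|K-I\|+\|I-K^\dagger K\|\le8p'$. So $\|\mathcal N_V-\mathrm{id}\|_\diamond\le8(p-\zeta)+2\zeta\le8p$.

Next we compute $u=h(Y)$. The map $s=(1+y)/(1-y)$ sends $\mathbb D$ to the right half-plane and $0$ to $1$. It sends $Y$ to the disc with diameter $[s_1,s_2]$, where $s_1=(1-p)/(p-\zeta)$ and $s_2=(2-\zeta)/\zeta$.

Put $s_0=\sqrt{s_1s_2}$. The harmonic function $\log|(s_0+s)/(s_0-s)|$ vanishes on the imaginary axis and is constant on the boundary of that disc. Therefore
$$1-u=\frac{\operatorname{artanh}(1/s_0)}{\operatorname{artanh}(s_1/s_0)}=\frac p{1-p}+\mathcal O(\zeta),$$
and $2/u=a+\mathcal O(1/\ell)$.

Proposition S4 now excludes $N=\lfloor(\zeta/(250\epsilon))^{2/u}\rfloor=\Theta((\epsilon\ell)^{-a})$. Here $\kappa=\mathcal O(\ell^2)$, so its hypothesis holds for $T\le2^{n/3}$ and $n\ge c\ell$. ∎

**Proof of Theorem 3(c).** Keep the parameters of (b). The numbers $w_j=(y_j-1+p')/p'$ lie in $\overline{\mathbb D}$. Let $K_w$ and $\mathcal S_w$ be defined like $K$ and $\mathcal S$, with $w_j$ in place of $y_j$. Replace $\mathcal S$ in Eq. (B1) by
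$$\mathcal S'=(1-p')\,\mathrm{id}+p'\mathcal S_w .$$
Since $(1-\zeta)(1-p')=1-p$, the resulting channel has the form $(1-p)\,\mathrm{id}+p\,\mathcal E$.

After an orthogonal rotation of its first two Kraus operators, $\mathcal S'$ has Kraus operators
$$I-[I]+[K],\qquad\sqrt{p'(1-p')}\,[I-K_w],\qquad\sqrt{p'(1-|w_j|^2)}\,[\,|j\rangle\langle j|\,]_l .$$
The hidden operators in the second and third entries annihilate $|0\rangle$. So Eq. (B2) holds with a new sign-independent $\Gamma$, and Lemma S2 is unchanged. Lemma S3 does not apply directly, because the second Kraus operator is a sum over labels.

We therefore modify the ideal experiment. While the protocol handles a copy with label $l$, delete from $\widehat W$ every term $P_{l'}\otimes\Theta_{l'}$ with $l'\ne l$. When it holds no labelled copy, delete all these terms. Each query remains an isometry.

In the modified experiment, only classical data pass from one copy to the next. So the query register and $\mathsf R_{l'}$ are in a separable state for every deleted $l'$. A separable state has overlap at most $1/D$ with $|\Phi\rangle\langle\Phi|$. The deleted projectors have distinct labels, so their total expectation is at most $1/D$.

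Each query therefore differs from the unmodified one by at most $2/\sqrt D$ on the purified state. For each sign, the output changes by at most $2T/\sqrt D\le1/80$.

Each modified query involves at most one label. Its additional Kraus operators have the form $P_l\otimes\Delta$ with $\Delta|0\rangle=0$, so the proof of Lemma S3 applies. The total in Eq. (B6) grows by at most $1/40$ and stays below $1/3$. ∎

**Proof of Corollary 4.** For the lower bound, apply Theorem 3(b) with $p=\eta/8$. Then $a=2+\eta/(4-\eta)>2+\eta/4$.

For the upper bound, apply Lemma 1 to $S=\{|z|\le1,\ |z-1|\le\eta\}$. Choose $r'>0$ so that the set $\{|z|\le1+r',\ |z-1|\le\eta+r'\}$ lies within distance $r$ of $S$.

As a map on operators with the operator norm, $\mathcal N^\dagger$ has norm at most $1$ and is within $\eta$ of the identity. So its spectrum lies in $S$, and a Neumann series gives $\|(z-\mathcal N^\dagger)^{-1}\|\le1/r'$ on the boundary of the larger set. Cauchy's formula yields $\|g(\mathcal N^\dagger)(O)\|=\mathcal O(e^{-h't})$. We conclude as in Appendix A, with $h(S)$ taken from Section V. ∎

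## Appendix E: Application in error mitigation

**Proof of Corollary 5.** Since $\|\mathcal N-(1-p)\,\mathrm{id}\|_\diamond=p$, the proof of Theorem 3(a) also gives $\|g(\mathcal N)\|_\diamond\le\epsilon/2$. So $\sum_kc_k\mathcal N^{k-1}$ inverts $\mathcal N$ to that error. It has $\mathcal O(\ell^2)$ slots and overhead $\gamma=\epsilon^{-p/(1-2p)}\ell^{\mathcal O(1)}$.

Taking $\mathcal E=\mathrm{id}$ shows that $|1-\sum_kc_k|\le\epsilon/2$. Normalising the coefficients to sum to one therefore keeps the error $\mathcal O(\epsilon)$, and rescaling $\epsilon$ gives the upper bound.

Conversely, sampling a virtual comb of overhead $\gamma$ a total of $N=\mathcal O(\gamma^2/\epsilon^2)$ times gives a single-copy protocol of accuracy $2\epsilon$. Suppose $N$ were below the bound of Theorem 3(c). Then $T\le2^{n/4}N\le2^{n/3}$ for large enough $c$, contradicting that theorem. Hence $\gamma=\Omega(\epsilon^{1-a/2}\ell^{-a/2})$, and $a/2-1=p/(1-2p)$. ∎

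**Proof of Proposition 6.** Use the construction of Appendix B.2 with $\kappa=2$, $y_1=\mu_1=1$ and $\zeta=p$, and choose $M$ as in Proposition S4. Then $\mathcal S=\mathrm{id}$ and $\mathcal N_V=(1-p)\,\mathrm{id}+p\,\mathcal M$. The two target values are $\mp p/(4(1-p))$, so a protocol with accuracy $p/4$ would identify the sign.

Pass to the ideal experiment by Lemma S2, which places no condition on the $y_j$ beyond $|y_j|\le1$. All queries precede the arrival of the copies. The deletion argument in the proof of Theorem 3(c) therefore removes every term $P_l\otimes\Theta_l$.

After this deletion the hidden registers are never touched, and the output is independent of the sign. The original output distributions differ by at most $\frac1{10}+2\big(\frac3{80}+\frac1{80}\big)<\frac13$, a contradiction. ∎
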